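# A SHORT PROOF OF THE FRITZ JOHN RULE FOR CLARKE EPIDERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The purpose of this note is to simplify the proof of the Fritz John theorem of Lalitha, Dutta and Govil for weak minimizers of a constrained set-valued problem. The spaces are normed, and the ordering cones are convex with nonempty interiors. The whole conclusion, including complementarity, is read off from a hyperplane supporting one convex set at the origin. We also show that the sufficiency theorem of the same authors fails as printed, and prove it when the objective multiplier is nonzero and the connecting arcs have right derivatives at their initial point.

2000 *Mathematics subject classification*: primary 49J53, 90C30.
*Keywords and phrases*: set-valued optimization, Clarke epiderivative, Fritz John conditions, supporting hyperplane, cone-arcwise connectedness.

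## 1. Introduction

Set-valued maps enter optimization whenever a decision has several possible outcomes. First order conditions for such problems are usually expressed through tangent cones to the graph or the epigraph of the data.

Corley [3] obtained optimality conditions from tangent cones to graphs, and Sach and Craven [9] worked with the Clarke tangent cone to the epigraph. Jahn and Rauh [6] defined the single valued contingent epiderivative, for which Götz and Jahn [4] proved a multiplier rule under cone-convexity. Lalitha, Dutta and Govil [8] then defined the Clarke epiderivative. Their main necessary condition [8, Theorem 3.1] is a Fritz John rule with complementarity which requires no convexity of the maps. A variant of this derivative was later studied by Lalitha and Arora [7]. For differentiable single valued problems in finite dimensions, Ivanov [5] has proposed an approach through Kakutani's fixed point theorem.

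The proofs in [8] and [4] follow a common plan (see [10, Section 7.3] for an exposition of the latter). The range of the derivative is translated by the constraint value and separated from an open negative cone. The multiplier rule is then extracted from the resulting inequality. We use instead the whole line through the constraint value. This produces a convex set whose supporting functionals at the origin are exactly the required multipliers, so nothing remains to be extracted. The device of supporting a single cone which contains multiples of the constraint value is classical in differentiable programming (see Zowe and Kurcyusz [11]), and such multiples also occur in the regularity condition of [4]. Our contribution is the short proof obtained by applying this device to the projection of the Clarke tangent cone.

Section 2 contains the definitions and two textbook facts. Section 3 gives the proof of the necessary conditions. In Section 4 we correct and prove the sufficient conditions of [8, Theorem 4.4]. No result of [8] is used in the proofs.

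## 2. Preliminaries

All spaces are real normed linear spaces, and all cones contain the origin. The continuous dual of $V$ is written $V^*$. For a convex cone $K\subseteq V$ we put

$$K^*=\{\lambda\in V^*:\lambda(k)\ge 0\ \ \forall k\in K\}.$$

The interior of $K$ is stable under multiplication by positive scalars, and $K+\operatorname{int}K\subseteq\operatorname{int}K$.

Let $E\subseteq V$ and $p\in E$. A vector $h$ lies in the *contingent cone* $T(E,p)$ if $p+t_nh_n\in E$ for some $t_n\downarrow0$ and some $h_n\to h$. It lies in the *Clarke tangent cone* $T_c(E,p)$ if, for all sequences $p_n\to p$ in $E$ and $t_n\downarrow 0$, there exist $h_n\to h$ with $p_n+t_nh_n\in E$ for every $n$ (see [2]).

The first lemma is the supporting hyperplane theorem.

**LEMMA 2.1.** *If $L\subseteq V$ is convex, $\operatorname{int}L\ne\emptyset$ and $0\notin\operatorname{int}L$, then some nonzero $\lambda\in V^*$ is nonnegative on $L$.*

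PROOF. By the Hahn–Banach theorem, a nonempty open convex set which omits the origin admits a continuous linear functional that is positive on it [1, Lemma 1.3]. Apply this to $\operatorname{int}L$, which is dense in $L$. □

**LEMMA 2.2.** *The cone $T_c(E,p)$ is convex.*

PROOF. Let $h,k\in T_c(E,p)$, $0<\alpha<1$, $p_n\to p$ in $E$ and $t_n\downarrow0$. Choose $h_n\to h$ with $q_n=p_n+\alpha t_nh_n\in E$. Since $q_n\to p$, there exist $k_n\to k$ with $q_n+(1-\alpha)t_nk_n\in E$. Thus $\alpha h+(1-\alpha)k\in T_c(E,p)$. □

## 3. Necessary optimality criteria

From now on $C\subseteq Y$ and $D\subseteq Z$ are convex cones with nonempty interiors, and $F:X\to2^Y$ and $G:X\to2^Z$ are set-valued maps. The problem under study is

$$\text{(P)}\qquad \text{W Min } F(x)\quad\text{subject to}\quad G(x)\cap(-D)\ne\emptyset .$$

Let $A$ be its feasible set. Fix $p=(x^*,y^*,z^*)$ with $y^*\in F(x^*)$ and $z^*\in G(x^*)\cap(-D)$. This point is a *weak minimizer* of (P) if $y^*-y\notin\operatorname{int}C$ whenever $x\in A$ and $y\in F(x)$. The epigraph of $(F,G)$ is

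$$E=\{(x,y,z): y\in F(x)+C,\ z\in G(x)+D\}.$$

**DEFINITION 3.1** ([8], [6]). Suppose that a single valued map $f:X\to Y\times Z$ has epigraph

$$\{(u,v,w):(v,w)\in f(u)+C\times D\}$$

equal to $T_c(E,p)$. Then $f$ is the *Clarke epiderivative* $D_c(F,G)(p)$. With $T(E,p)$ in place of $T_c(E,p)$, it is the *contingent epiderivative* $D(F,G)(p)$.

The last assertion of the next theorem is [8, Theorem 3.1].

**THEOREM 3.1.** *If $p$ is a weak minimizer of* (P), *then there is a nonzero pair $(\varphi,\psi)\in C^*\times D^*$ such that $\psi(z^*)=0$ and*

$$\varphi(v)+\psi(w)\ge0\quad\text{for all }(u,v,w)\in T_c(E,p).$$

*In particular, when the Clarke epiderivative exists, this inequality holds for all $(v,w)\in D_c(F,G)(p)(X)$.*

PROOF. By Lemma 2.2 the set

$$L=\{(v,\,w-sz^*):(u,v,w)\in T_c(E,p),\ s\in\mathbb R\}$$

is convex. Adding an element of $\{0\}\times C\times D$ to a point of $E$ gives a point of $E$, so all such elements lie in $T_c(E,p)$. Hence $L$ contains $C\times D$ and has nonempty interior.

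Suppose that $0\in\operatorname{int}L$. Then $(-c,-d)\in L$ for some small $c\in\operatorname{int}C$ and $d\in\operatorname{int}D$. That is, $(u,-c,sz^*-d)\in T_c(E,p)$ for some $u$ and $s$. Taking $p_n=p$ and $t_n=1/n$ in the definition of $T_c(E,p)$, we obtain points $x_n$ and sequences $c_n\to c$, $d_n\to d$ such that

$$y^*-\frac{c_n}{n}\in F(x_n)+C,\qquad \Bigl(1+\frac sn\Bigr)z^*-\frac{d_n}{n}\in G(x_n)+D. \tag{1}$$

For large $n$ the two vectors in (1) lie in $y^*-\operatorname{int}C$ and in $-D$, respectively. So $F(x_n)$ meets $y^*-\operatorname{int}C$ and $G(x_n)$ meets $-D$, contrary to weak minimality.

Lemma 2.1 now gives a nonzero $(\varphi,\psi)\in Y^*\times Z^*$ which is nonnegative on $L$. This is the whole assertion, because $L$ contains $C\times D$, both vectors $\pm(0,z^*)$, and every $(v,w)$ with $(u,v,w)\in T_c(E,p)$. □

**REMARK 3.1.** The proof in [8] has five steps:

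(i) sublinearity of the epiderivative;
(ii) a sequential argument for its translated range;
(iii) a theorem of the alternative for cone-convex maps;
(iv) a derivation of $\psi(z^*)=0$ from two opposite inequalities;
(v) removal of $z^*$ from the multiplier inequality.

Above, (i) gives way to the convexity of a linear image, and (iii) to Lemma 2.1. Step (ii) is reduced to inspecting (1), while (iv) and (v) disappear. The proof in [4] also has to deduce the signs of the multipliers after separating, and this too is unnecessary here.

**REMARK 3.2.** The proof does not use closedness or pointedness of the cones, nonemptiness of the values of $F$ and $G$, or existence of the epiderivative. Since $x_n$ is the first coordinate of a sequence converging to $p$, minimality among feasible points near $x^*$ is enough. Replacing $1/n$ by a suitable $t_n\downarrow 0$, one may also replace $T_c(E,p)$ by any convex subset of $T(E,p)$ containing $\{0\}\times C\times D$. In particular, the rule holds for $T(E,p)$ whenever that cone is convex, as it is in the setting of [4].

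**REMARK 3.3.** Some separation principle must enter any proof. Indeed, take $C\ne Y$, $Z=\mathbb R$, $D=\mathbb R_+$, $F\equiv\{0\}$ and $G\equiv\{-1\}$. Then Theorem 3.1 asserts precisely that $C^*\neq\{0\}$, which is Lemma 2.1 for the cone $C$.

## 4. Sufficient optimality criteria

We keep the notation of Section 3 and recall the generalized convexity used in [8].

**DEFINITION 4.1.** Let $x^*\in S\subseteq X$. For each $x\in S$ let $H_x:[0,1]\to S$ be a continuous arc from $x^*$ to $x$. The map $(F,G)(x)=F(x)\times G(x)$ is *$(C\times D)$-arcwise connected at $x^*$* along these arcs if, for all $x\in S$ and $\alpha\in[0,1]$,

$$(1-\alpha)(F,G)(x^*)+\alpha(F,G)(x)\subseteq(F,G)(H_x(\alpha))+C\times D.$$

Suppose that this property holds at every point of a set $S\supseteq A$. Theorem 4.4 of [8] states that $p$ is then a weak minimizer if some nonzero $(\varphi,\psi)\in C^*\times D^*$ satisfies

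$$\psi(z^*)=0,\qquad \varphi(v)+\psi(w)\ge0\quad\text{for all }(v,w)\in D(F,G)(p)(X). \tag{2}$$

Two further hypotheses are needed. In both examples below, $X=Y=Z=S=\mathbb R$ and $C=D=\mathbb R_+$.

**EXAMPLE 4.1.** Let $F(x)=\{x\}$, $G(x)=\{0\}$ and $p=(0,0,0)$, with line segments as arcs. Then $D(F,G)(p)(u)=(u,0)$, and (2) holds for $(\varphi,\psi)=(0,1)$. But $p$ is not a weak minimizer. Thus $\varphi=0$ must be excluded.

**EXAMPLE 4.2.** Let $F(x)=\{x^3\}$, $G(x)=\{-1\}$ and $p=(0,0,-1)$. The map $(F,G)$ is arcwise connected at every $a\in\mathbb R$ along the arcs $((1-\alpha)a^3+\alpha x^3)^{1/3}$. Here $D(F,G)(p)\equiv(0,0)$, so (2) holds for $(\varphi,\psi)=(1,0)$. Again $p$ is not a weak minimizer. Thus the right differentiability of the arcs, assumed in [8, Theorem 4.2] but not repeated in [8, Theorem 4.4], cannot be omitted.

With these two hypotheses the result is true. The proof condenses those of [8, Theorems 4.2 and 4.4].

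**THEOREM 4.1.** *Let $A\subseteq S$, and let $(F,G)$ be $(C\times D)$-arcwise connected at $x^*$ along arcs for which $H_x'(0+)$ exists. Suppose that $D(F,G)(p)$ exists and that* (2) *holds for some $(\varphi,\psi)\in C^*\times D^*$ with $\varphi\ne0$. Then $p$ is a weak minimizer of* (P).

PROOF. Since $(\varphi,\psi)$ is nonnegative on $C\times D$, the inequality in (2) holds for every $(u,v,w)$ in the epigraph $T(E,p)$ of $D(F,G)(p)$. Let $x\in A$, $y\in F(x)$ and $z\in G(x)\cap(-D)$. The curve

$$\alpha\mapsto\bigl(H_x(\alpha),\ y^*+\alpha(y-y^*),\ z^*+\alpha(z-z^*)\bigr)$$

starts at $p$ and stays in $E$. Its initial velocity $(H_x'(0+),y-y^*,z-z^*)$ therefore lies in $T(E,p)$, and so

$$\varphi(y-y^*)\ge-\psi(z-z^*)=-\psi(z)\ge0 .$$

A nonzero element of $C^*$ is positive on $\operatorname{int}C$. Hence $y^*-y\notin\operatorname{int}C$. □
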